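\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\taken}{\mathrm{T}}
\newcommand{\notaken}{\mathrm{NT}}

\begin{document}

\title{Near-Tight Rate-Distortion Bounds for Branch Prediction with Pure Differential Privacy on Finite-State Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Branch predictors leak the branches they are trained on, and randomized updates can limit this leakage in the sense of differential privacy (DP).
However, the existing guarantee covers one saturating counter under one fixed attack.
We ask how accurate a complete predictor can be if it must resist adaptive and repeated attacks.
We consider pure $\epsilon$-DP, where the predictor reads only the stream that it predicts and the attacker sees every prediction.
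Let $R(D)$ be the Hamming rate-distortion function of a stationary workload, and let $D_\epsilon$ be the distortion at which it meets the line $\epsilon D$.
We prove that every $\epsilon$-DP predictor, whatever its architecture and memory, has misprediction rate at least $D_\epsilon$.
We then synthesize predictors that nearly match this bound: if $\epsilon\le1$ and the workload is a known hidden Markov source with $M$ states, the optimal rate is $O((\log\log M)^2)\,D_\epsilon$.
Both bounds hold with $\epsilon/g$ in place of $\epsilon$ when the attacker can replay the secret $g$ times.
The results are information-theoretic, and we do not claim that the synthesized predictors are efficient.
\end{abstract}

\section{Introduction}

A branch predictor is shared by the programs that run on a core, so an attacker can learn a victim's branch directions by watching how the predictions change~\cite{branchscope}.
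Probabilistic saturating counters (PSCs) weaken this channel by randomizing their updates~\cite{zhao}.
Chi et al.~\cite{chi} gave them a formal guarantee: their enhanced PSC is differentially private (DP)~\cite{dmns} under a Prime+Probe attack, and its stationary misprediction rate has a closed form.
They left open the security of a full predictor under repeated or adaptive attacks.

A full predictor is accurate because it learns loops, phases and correlations from the history.
Privacy restricts exactly this learning, and an analysis of one counter on independent branches cannot say how much of it survives.
The underlying \emph{synthesis problem} is therefore: given a workload and a budget $\epsilon$, find the least misprediction rate over \emph{all} predictors whose whole sequence of predictions is $\epsilon$-DP.

In this paper, we solve this problem for stationary finite-state workloads, up to a factor that is the square of a double logarithm of the number of states.
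Throughout, privacy is pure DP, the predictor reads only the stream that it predicts, and all predictions are visible.
The answer comes from lossy compression.
Let $R(D)$ be the number of nats per branch needed to describe the workload with a fraction $D$ of errors, and put
\begin{equation}\label{eq:fixed}
 D_\epsilon=\inf\{D\ge0 : R(D)\le\epsilon D\}.
\end{equation}
For $\epsilon\le1$ and a stationary hidden Markov workload with $M$ states, the optimal rate $r_\epsilon$ satisfies
\[
 D_\epsilon\;\le\;r_\epsilon\;\le\;O\big((\log\log M)^2\big)\,D_\epsilon
\]
(Thm.~\ref{thm:main}; we read $\log\log M$ as at least $1$).
The hidden constant is absolute.
In particular, it does not depend on $\epsilon$, the alphabet, the transition probabilities or the mixing time.

Our contributions are:
(i) a lower bound for every private predictor, which says that it learns at most $\epsilon$ nats per misprediction;
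(ii) a construction that, for $\epsilon\le1$, turns a finite-state lossy code into a private predictor with a guarantee on every individual trace;
(iii) the resulting privacy-utility curve, for one execution of the secret branch and for $g$ replays; and
(iv) an example on which this curve tends to $0$ while every predictor placed behind randomized response has rate at least $1\%$.
The synthesized predictors depend on the workload model, may be exponentially large, and have large constants.
They establish what is achievable and are not hardware designs.

\paragraph{Related work.}
Feder, Merhav and Gutman~\cite{fmg} related non-private predictability to lossless compressibility.
Links between DP and rate-distortion theory are known for one-time data release~\cite{mir,wyz}.
In particular, Mir~\cite{mir} observed that an optimal test channel is an exponential mechanism~\cite{mt}, and we use this fact.
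Benvenuti and Hale~\cite{bh} privatize Markov trajectories online, whereas a predictor must commit to each symbol before seeing it.
Our lower bound uses group privacy, as do packing bounds~\cite{ht} and the $O(\epsilon n)$ bound on the information revealed about $n$ entries~\cite{mmprtv}.
Causality lets us replace $n$ by the number of mispredictions.

The closest upper bounds concern private prediction from $K$ experts over $n$ rounds.
When one expert is perfect, the pure DP algorithms of Asi et al.~\cite{afkt} and of Li and Ye~\cite{ly} make $O((\log^2K+\log K\log n)/\epsilon)$ mistakes.
They protect entire loss vectors, which is more than we need.
But a code of positive rate has $\log K$ linear in $n$, so the quadratic term does not lead to~\eqref{eq:fixed}.
When the experts' predictions are public and fixed in advance, we obtain $O(\log K\,(\log\log K)^2/\epsilon)$ for every $n$.
Sanyal~\cite{sanyal} proves horizon-free bounds for Littlestone classes under a different notion, approximate joint DP.

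Our construction borrows the sparse vector idea~\cite{dnrrv} and the binary tree of continual counting~\cite{dnpr,css}.
Its analysis removes correlations by conditioning and charges them to an information budget, in the spirit of~\cite{rt,austin}.

\section{Preliminaries}

In this section, we define predictors, workloads and attacks, and recall the information-theoretic facts that we use.
We fix a finite alphabet $\Sigma$, for instance $\{\taken,\notaken\}$.
For a set $B$ of positions, $d_B(x,y)$ is the number of $t\in B$ with $x_t\ne y_t$, and $d$ is the full Hamming distance.
We write $(s,t]=\{s+1,\dots,t\}$.
Information is measured in nats.

\subsection{Predictors and workloads}

\begin{definition}
A \emph{predictor} is a family of conditional distributions $\Lambda_t(y_t\mid y_{<t},x_{<t})$ on $\Sigma$.
On the trace $x\in\Sigma^n$ it outputs $y\in\Sigma^n$ with probability
$\Lambda(y\mid x)=\prod_{t\le n}\Lambda_t(y_t\mid y_{<t},x_{<t})$.
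Its expected number of mispredictions is $L(x)=\sum_y\Lambda(y\mid x)\,d(x,y)$.
\end{definition}

Every probabilistic Moore machine over $\Sigma$ is a predictor.
So is any combination of tables, tags and history registers that is updated from the stream.
The rules may depend on $t$, so a fixed public schedule of branch addresses is allowed.

A \emph{workload} is the law $P$ of a random trace $X$.
For a stationary workload, the \emph{misprediction rate} of a predictor is $\limsup_n\E L(X_1\cdots X_n)/n$.

\begin{definition}
An \emph{$M$-state model} starts in a random one of $M\ge2$ hidden states.
At step $t$ it draws an output symbol and a next state from a joint distribution that depends only on $t$ and the current state.
We identify the model with the law $w$ of its output.
\end{definition}

\subsection{Adaptive and repeated attacks}

The victim holds a secret symbol $v\in\Sigma$.
At each step the attacker sees the current prediction.
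It then either supplies a symbol of its choice or calls the victim, who supplies $v$.
Its view consists of its own coins and all predictions.

\begin{definition}
A predictor is \emph{$(\epsilon,g)$-secure} if, for every attacker that makes at most $g$ calls, changing $v$ changes the probability of every finite view by a factor of at most $e^\epsilon$.
\end{definition}

\subsection{Differential privacy and rate-distortion}

A channel $W$ with inputs in $\Sigma^n$ is \emph{$\epsilon$-DP} if $W(z\mid x)\le e^\epsilon W(z\mid x')$ for all $z$ whenever $d(x,x')=1$.
Iterating gives \emph{group privacy}: $W(z\mid x)\le e^{\epsilon d(x,x')}W(z\mid x')$ for all $x,x'$.
A predictor is $\epsilon$-DP if $\Lambda$ is $\epsilon$-DP on every horizon for which it is defined.
For a stationary workload, $r_\epsilon$ is the infimum of the rates of all $\epsilon$-DP predictors.

Let $nR_n(D)$ be the least mutual information $I(X;Y)$ over channels from the first $n$ symbols $X$ to $Y\in\Sigma^n$ with $\E d(X,Y)\le nD$.
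For a stationary workload the limit $R(D)=\lim_nR_n(D)$ exists~\cite{berger}.
This \emph{rate-distortion function} is nonincreasing, so $R(D)\le\epsilon D$ for all $D>D_\epsilon$.

For a distribution $w$ on $\Sigma^n$, the \emph{coding cost} of a trace is
\[
 F_w(x)=-\frac1\epsilon\ln\sum_yw(y)e^{-\epsilon d(x,y)}
 \;\le\;\min_y\Big(d(x,y)+\frac1\epsilon\ln\frac1{w(y)}\Big).
\]
It charges $1$ for each wrong symbol and $1/\epsilon$ for each nat of description.

We use two standard facts about distributions on finite sets:
\begin{align}
 \KL(\rho\,\|\,\rho_0)&\ge\E_\rho\varphi-\ln\E_{\rho_0}e^\varphi
 &&\text{for every real function }\varphi,\label{eq:gibbs}\\
 I(X;Y)&\le\E\,\KL(P_{Y|X}\,\|\,\nu)
 &&\text{for every distribution }\nu.\label{eq:golden}
\end{align}
Equality holds in~\eqref{eq:gibbs} when $\rho\propto\rho_0e^\varphi$, and in~\eqref{eq:golden} when $\nu$ is the law of $Y$.

\section{Security Analysis of Arbitrary Predictors}

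In this section, we first reduce security against adaptive attackers to a condition on pairs of traces.
We then derive the accuracy that this condition rules out.

\subsection{From adaptive attacks to differential privacy}

For pure DP, adaptivity is known to give the attacker no extra power~\cite{dmrst}.
We need the following form of this fact.

\begin{proposition}\label{prop:game}
A predictor is $(\epsilon,g)$-secure if and only if $\Lambda(y\mid x)\le e^\epsilon\Lambda(y\mid x')$ for all $y$ whenever $x'$ arises from $x$ by changing at most $g$ occurrences of one symbol $v$ into one symbol $v'$.
In particular, $(\epsilon,1)$-security is $\epsilon$-DP, and $(\epsilon/g)$-DP implies $(\epsilon,g)$-security.
\end{proposition}
\begin{proof}
Fix the attacker's coins.
The predictions $y$ determine its own symbols and its call times, and hence an input $x(y,v)$.
The view $y$ has probability $\Lambda(y\mid x(y,v))$, and the traces $x(y,v)$ and $x(y,v')$ form a pair as in the statement.
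Conversely, every such pair is produced by a non-adaptive attacker.
\qed
\end{proof}

The enhanced PSC of~\cite{chi} does not meet this stronger requirement for any finite $\epsilon$.
Its prediction can change from $\taken$ to $\notaken$ on input $\notaken$, but never on input $\taken$.
Seeing this change across a call therefore reveals $v$.

\subsection{The information learned per misprediction}

Suppose that we feed a predictor its own predictions.
It then makes no mistakes, and it generates a random trace with law
\[
 Q(y)=\Lambda(y\mid y)=\prod_t\Lambda_t(y_t\mid y_{<t},y_{<t}).
\]
This law depends on no data.
A run with few mistakes has almost the same input as a closed-loop run, so privacy keeps its law close to $Q$.

\begin{theorem}\label{thm:lower}
For every $\epsilon$-DP predictor and every $x\in\Sigma^n$,
\[
 \KL\big(\Lambda(\cdot\mid x)\,\|\,Q\big)\le\epsilon L(x)
 \qquad\text{and}\qquad F_Q(x)\le2L(x).
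\]
On every workload, the predictions $Y$ satisfy $I(X;Y)\le\epsilon\,\E L(X)$.
\end{theorem}
\begin{proof}
Summing over $y_n,\dots,y_1$ in turn shows that $Q$ is a probability distribution.
Group privacy for the inputs $x$ and $y$ gives $\Lambda(y\mid x)\le e^{\epsilon d(x,y)}Q(y)$.
Taking logarithms and averaging over $y\sim\Lambda(\cdot\mid x)$ proves the first bound.
By~\eqref{eq:gibbs} with $\varphi=-\epsilon d(x,\cdot)$, the same divergence is at least $\epsilon F_Q(x)-\epsilon L(x)$, which proves the second.
The last claim follows from~\eqref{eq:golden}.
\qed
\end{proof}

\begin{corollary}\label{cor:lower}
On every stationary workload, every $(\epsilon,g)$-secure predictor has misprediction rate at least $D_{\epsilon/g}$.
In particular, $r_\epsilon\ge D_\epsilon$.
\end{corollary}
\begin{proof}
Group the positions where $x$ and $y$ differ by the pair $(x_t,y_t)$.
This turns $x$ into $y$ in at most $d(x,y)/g+|\Sigma|^2$ of the moves in Prop.~\ref{prop:game}.
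The proof above then gives $I(X;Y)\le(\epsilon/g)\E L(X)+\epsilon|\Sigma|^2$.
If the rate is below $D$, then $\E d(X,Y)\le nD$ for large $n$, so $R_n(D)\le(\epsilon/g)D+\epsilon|\Sigma|^2/n$.
Letting $n\to\infty$ gives $D\ge D_{\epsilon/g}$.
\qed
\end{proof}

The workload can also serve as its own code, at the price of doubling the distortion.

\begin{proposition}\label{prop:self}
If $X\sim P$ and $Y\in\Sigma^n$ are jointly distributed, then
$\epsilon\,\E F_P(X)\le2\epsilon\,\E d(X,Y)+I(X;Y)$.
\end{proposition}
\begin{proof}
Let $X'$ be a conditionally independent copy of $X$ given $Y$.
Then $X'\sim P$, $\E d(X,X')\le2\E d(X,Y)$ and $I(X;X')\le I(X;Y)$.
Apply~\eqref{eq:gibbs} to the law of $X'$ given $X=x$, with $\rho_0=P$ and $\varphi=-\epsilon d(x,\cdot)$, and average over $x$.
\qed
\end{proof}

\section{Near-Optimal Predictors and Their Synthesis}

Theorem~\ref{thm:lower} turns a private predictor into a lossy code.
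In this section, we prove a converse.
We fix $0<\epsilon\le1$ and $M\ge2$, and set
\[
 J=\lceil\log_2(100\ln M)\rceil,\qquad \kappa=J+1=O(\log\log M),\qquad \eta=\frac{\epsilon}{2\kappa}.
\]

\subsection{The predictor model}\label{sec:model}

We first build a predictor for a given workload $P$ on $\Sigma^n$, which need not be finite-state.
The predictor publishes a sequence of private messages.
It maintains the posterior $\mu$ of $X\sim P$ given the messages so far.
Each step is designed from $\mu$ alone, with ties broken in a fixed way, and is then run on the actual input $x$.
There are two kinds of steps.

\paragraph{Leaf steps.}
A leaf follows one fixed guess until a deadline or a private alarm.
Suppose that $s<n$ symbols have been read, and let $X,X'$ be independent with law $\mu$.
The \emph{deadline} $b$ is the least $t\in(s,n]$ with
\[
 \Pr\big[d_{(s,t]}(X,X')\ge1/\eta\big]\ge\tfrac12 .
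\]
If there is no such $t$, we put $b=n$ and call the leaf \emph{terminal}.
In both cases, averaging over $X'$ gives a guess $y^\circ\in\Sigma^n$ whose mistake counts $m_t(x)=d_{(s,t]}(x,y^\circ)$ satisfy
\begin{equation}\label{eq:guess}
 \Pr[m_{b-1}(X)<1/\eta]>\tfrac12 .
\end{equation}
Put $H_s=0$.
For $s<t<b$, let $H_t(x)=H_{t-1}(x)+q_te^{\eta m_t(x)}$, where $q_t\ge0$ is the least number such that
\begin{equation}\label{eq:calib}
 \E_\mu\frac{e^{\eta m_t(X)}}{(1+H_t(X))^2}\le1 .
\end{equation}
It exists because the left side is continuous in $q_t$ and decreases to $0$.
Note that~\eqref{eq:calib} also holds for $t=s$.

The leaf draws a secret $U$ uniformly from $(0,1)$.
For $t=s+1,s+2,\dots$ it predicts $y^\circ_t$, reads $x_t$, and stops if $t=b$ or $U(1+H_t(x))\ge1$.
It publishes the stopping time $\tau$ and creates the block $(s,\tau]$.

\paragraph{Merge steps.}
A merge publishes an optimal lossy description of a block $B$ that has already been read.
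Define
\begin{equation}\label{eq:G}
 G(\mu,B)=\min\big\{\eta\,\E d_B(X,Y)+I(X;Y)\big\},
\end{equation}
where $X\sim\mu$ and the minimum is over all channels from $X$ to $Y\in\Sigma^B$.
It is attained by a channel
\begin{equation}\label{eq:W}
 W_{\mu,B}(y\mid x)=\frac{\nu(y)e^{-\eta d_B(x,y)}}{\sum_{y'}\nu(y')e^{-\eta d_B(x,y')}}
\end{equation}
for a suitable distribution $\nu$ (Lemma~\ref{lem:G}).

Algorithm~\ref{alg} merges blocks like the carries of a binary counter.
It retires a block once the block contains $2^J$ leaves.

\begin{algorithm}[t]
\caption{The private predictor for a workload $P$ on $\Sigma^n$}\label{alg}
\begin{algorithmic}[1]
\State $s\gets0$; $\mu\gets P$; start with an empty stack
\While{$s<n$}
 \State run a leaf step from $s$; publish $\tau$ and update $\mu$
 \State push $(s,\tau]$ with level $0$; $s\gets\tau$
 \While{the top two blocks have the same level $k$}
  \State replace them by their union $B$, with level $k+1$
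  \State publish $Y\sim W_{\mu,B}(\cdot\mid x)$ and update $\mu$
  \If{$k+1=J$} pop $B$ and retire it
  \EndIf
 \EndWhile
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
For every $P$, the transcript of messages of Alg.~\ref{alg} is $\epsilon$-DP on all of $\Sigma^n$.
Hence so are its predictions.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
Each symbol is read by one leaf and at most $J$ merges, and each of these steps costs $2\eta$.

\subsection{Bounding the number of mispredictions}

\begin{theorem}\label{thm:upper}
For every $0<\epsilon\le1$, every $n$ and every $M$-state model $w$ on $\Sigma^n$, there is an $\epsilon$-DP predictor such that
\[
 L(x)\le1201\,\kappa^2F_w(x)+\frac{96\,\kappa}{\epsilon}\qquad\text{for all }x\in\Sigma^n .
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, has three ingredients.
First, the calibration~\eqref{eq:calib} makes the alarm time informative whenever the guess is bad.
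In expectation, a leaf makes at most $3/\eta$ mispredictions, plus $1/\eta$ for each nat that it reveals.
This avoids the $\log n$ factor of the usual sparse vector threshold.

Second, each non-terminal leaf either reveals a constant amount of information or creates a block whose value $G$ is at least a constant on average.
These values cannot simply be added, since the same information may describe many blocks.
A merge publishes the shared information, after which it cannot be counted again.

Third, the whole transcript reveals at most $\epsilon\,\E F_w(X)$ nats, because it is private.
Together these facts bound the number of leaves.
Retiring a block costs at most the $\ln M$ nats of a hidden state, which is why trees with $O(\log M)$ leaves suffice.
Finally, the minimax theorem passes from workloads to individual traces.

\subsection{Privacy-utility trade-off}

\paragraph{The optimal curve.}
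For a stationary workload $P$, let
\[
 f_\epsilon=\limsup_n\tfrac1n\,\E F_P(X_1\cdots X_n).
\]
For an $M$-state model, the forward algorithm evaluates $F_P(x)$ in $O(nM^2|\Sigma|)$ arithmetic operations.
This gives a proxy for $D_\epsilon$ that involves no optimization.

\begin{theorem}\label{thm:main}
Let $P$ be a stationary workload generated by an $M$-state model, and let $0<\epsilon\le1$. Then
\[
 \tfrac13f_\epsilon\;\le\;D_\epsilon\;\le\;r_\epsilon\;\le\;1201\,\kappa^2f_\epsilon\;\le\;3603\,\kappa^2D_\epsilon .
\]
For every $\delta>0$, some finite $\epsilon$-DP probabilistic Moore machine has rate at most $1201\,\kappa^2f_\epsilon+\delta$.
\end{theorem}
\begin{proof}
Let $D>D_\epsilon$.
Applying Prop.~\ref{prop:self} to a channel attaining $R_n(D)$ gives $f_\epsilon\le2D+R(D)/\epsilon\le3D$.
This proves the first and last inequalities, and the second is Cor.~\ref{cor:lower}.

For the third, take the predictor of Thm.~\ref{thm:upper} with $w=P$ and restart it independently every $n$ steps.
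Each input affects only one run, so the result is $\epsilon$-DP.
It is a finite Moore machine, whose state records the inputs and predictions of the current run.
By stationarity its rate is at most $(1201\kappa^2\,\E F_P(X_1\cdots X_n)+96\kappa/\epsilon)/n$.
Let $n\to\infty$.
\qed
\end{proof}

\paragraph{Repeated attacks.}
Combining Prop.~\ref{prop:game}, Cor.~\ref{cor:lower} and Thm.~\ref{thm:main} shows that dividing the budget evenly among the replays is optimal up to the same factor.

\begin{corollary}
On a stationary $M$-state workload, if $0<\epsilon\le g$, the infimum of the rates of $(\epsilon,g)$-secure predictors lies between $D_{\epsilon/g}$ and $3603\,\kappa^2D_{\epsilon/g}$.
\end{corollary}

\paragraph{Comparison with randomized response.}
A simple way to make a binary predictor $\epsilon$-DP is to flip each input independently with probability $1/(1+e^\epsilon)$ before the predictor sees it.
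This can be worse than optimal by an unbounded factor.
Consider the \emph{two-phase workload}, the stationary Markov chain on $\{\taken,\notaken\}$ that changes direction with probability $\lambda$ at each step.
Without privacy, its optimal rate is $\lambda$ for $\lambda\le1/2$.

\begin{proposition}\label{prop:phase}
There is an absolute constant $u_0>0$ such that, for $\epsilon\le1$ and $0<\lambda\le u_0\epsilon$, the two-phase workload has
$r_\epsilon=\Theta\big(\frac\lambda\epsilon\ln\frac\epsilon\lambda\big)$.
If $\epsilon^2\le\lambda\le1/100$, every predictor placed behind randomized response has rate at least $1/100$.
\end{proposition}

Appendix~\ref{app:phase} contains the calculation.
A phase change thus costs $\Theta(\epsilon^{-1}\ln(\epsilon/\lambda))$ mispredictions.
For $\lambda=\epsilon^2$ and $\epsilon\to0$, the optimal rate is $\Theta(\epsilon\ln(1/\epsilon))$, while randomized response stays at or above $1\%$.

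\subsection{General workloads and experts}

Every distribution on $\Sigma^n$ is a model with $|\Sigma|^n$ states, since the state can hold the whole trace.
Theorem~\ref{thm:lower}, Prop.~\ref{prop:self} and Thm.~\ref{thm:upper} therefore give a characterization without any structural assumption.

\begin{corollary}
Let $P$ be any workload on $\Sigma^n$, let $0<\epsilon\le1$, and let $\kappa=1+\lceil\log_2(100\,n\ln|\Sigma|)\rceil$.
The least value of $\E L(X)$ over $\epsilon$-DP predictors lies between $\frac13\E F_P(X)$ and $1201\kappa^2\,\E F_P(X)+96\kappa/\epsilon$.
\end{corollary}

Similarly, the uniform distribution on $K$ traces is a $K$-state model.

\begin{corollary}
For $0<\epsilon\le1$ and $K\ge2$ public sequences $c_1,\dots,c_K\in\Sigma^n$, some $\epsilon$-DP predictor satisfies, for all $x\in\Sigma^n$,
\[
 L(x)=O\Big((\log\log K)^2\Big(\min_id(x,c_i)+\frac{\ln K}{\epsilon}\Big)\Big).
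\]
\end{corollary}

\section{Conclusion}

We related pure DP prediction to lossy compression.
A private predictor learns at most $\epsilon$ nats per misprediction.
For $\epsilon\le1$ and stationary $M$-state workloads, this single constraint determines the optimal rate up to a factor $O((\log\log M)^2)$, under both adaptive and repeated attacks.
We do not know whether the factor can be made an absolute constant.
Efficient constructions, approximate DP, and attackers that see only some of the predictions also remain open.

\begin{thebibliography}{99}
\bibitem{afkt} Asi, H., Feldman, V., Koren, T., Talwar, K.: Near-optimal algorithms for private online optimization in the realizable regime. arXiv:2302.14154 (2023)
\bibitem{austin} Austin, T.: Measure concentration and the weak Pinsker property. Publ. Math. IH\'ES 128 (2018)
\bibitem{bh} Benvenuti, A., Hale, M.: Differential privacy for Markov chain state trajectories. arXiv:2608.08341 (2026)
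\bibitem{berger} Berger, T.: Rate Distortion Theory. Prentice-Hall (1971)
\bibitem{css} Chan, T.-H.H., Shi, E., Song, D.: Private and continual release of statistics. ACM Trans. Inf. Syst. Secur. 14(3) (2011)
\bibitem{chi} Chi, Z., Zhao, L., Liu, D., Li, Y., Yang, P., Wang, B.-Y., Hou, R., Huang, C.-C., Turrini, A., Zhang, L., Zhan, N.: Synthesizing probabilistic saturating counters with differentially private formal guarantees. arXiv:2608.10521 (2026)
\bibitem{dmrst} Denisov, S., McMahan, H.B., Rush, K., Smith, A., Thakurta, A.: Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In: NeurIPS (2022)
\bibitem{dmns} Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC (2006)
\bibitem{dnpr} Dwork, C., Naor, M., Pitassi, T., Rothblum, G.N.: Differential privacy under continual observation. In: STOC (2010)
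\bibitem{dnrrv} Dwork, C., Naor, M., Reingold, O., Rothblum, G.N., Vadhan, S.: On the complexity of differentially private data release. In: STOC (2009)
\bibitem{branchscope} Evtyushkin, D., Riley, R., Abu-Ghazaleh, N., Ponomarev, D.: BranchScope: a new side-channel attack on directional branch predictor. In: ASPLOS (2018)
\bibitem{fmg} Feder, M., Merhav, N., Gutman, M.: Universal prediction of individual sequences. IEEE Trans. Inf. Theory 38(4) (1992)
\bibitem{ht} Hardt, M., Talwar, K.: On the geometry of differential privacy. In: STOC (2010)
\bibitem{ly} Li, B., Ye, P.: Private online prediction from experts with small losses. arXiv:2610.29575 (2026)
\bibitem{mmprtv} McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., Vadhan, S.: The limits of two-party differential privacy. In: FOCS (2010)
\bibitem{mt} McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: FOCS (2007)
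\bibitem{mir} Mir, D.J.: Information-theoretic foundations of differential privacy. In: Foundations and Practice of Security (2012)
\bibitem{rt} Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)
\bibitem{sanyal} Sanyal, A.: Private online learning and prediction for Littlestone classes. arXiv:2610.06822 (2026)
\bibitem{wyz} Wang, W., Ying, L., Zhang, J.: On the relation between identifiability, differential privacy, and mutual-information privacy. IEEE Trans. Inf. Theory 62(9) (2016)
\bibitem{zhao} Zhao, L., et al.: A novel probabilistic saturating counter design for secure branch predictor. J. Comput. Sci. Technol. 36 (2021)
\end{thebibliography}

\appendix

\section{Analysis of Merge and Leaf Steps}

In this appendix $X\sim\mu$, and $\mu_A$ denotes the posterior of $X$ given a message $A$.

\begin{lemma}\label{lem:G}
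For every $\mu$ and every block $B$:
\begin{enumerate}
\item[(a)] $G(\mu,B)=\min_\nu\E\big[-\ln\sum_y\nu(y)e^{-\eta d_B(X,y)}\big]$, where $\nu$ ranges over distributions on $\Sigma^B$.
For a minimizer $\nu$, the channel~\eqref{eq:W} attains~\eqref{eq:G}, depends only on $x_B$, and is $2\eta$-DP.
\item[(b)] Every message $A$ satisfies $\E\,G(\mu_A,B)\ge G(\mu,B)-I(X;A)$.
\item[(c)] If $B$ is the disjoint union of $B_1$ and $B_2$, and $Y\sim W_{\mu,B}(\cdot\mid X)$, then
\[
 \E\,G(\mu_Y,B)\ge G(\mu,B_1)+G(\mu,B_2)-2I(X;Y).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:golden}, $G(\mu,B)$ is the minimum of $\eta\,\E d_B(X,Y)+\E\,\KL(P_{Y|X}\|\nu)$ over both the channel and $\nu$.
For fixed $\nu$, \eqref{eq:gibbs} shows that~\eqref{eq:W} is an optimal channel and gives the stated value.
This value is continuous in $\nu$, so a minimizer exists.
Changing one symbol changes the numerator and the denominator of~\eqref{eq:W} by a factor of at most $e^\eta$ each.

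(b) Given $A$, draw $Y'$ from an optimal channel for $\mu_A$. Then
\[
 G(\mu,B)\le\eta\,\E d_B(X,Y')+I(X;A,Y')=\E\,G(\mu_A,B)+I(X;A).
\]

(c) The restrictions of $Y$ to $B_1$ and $B_2$ are admissible in~\eqref{eq:G}. Hence
\[
 G(\mu,B_1)+G(\mu,B_2)\le\eta\,\E d_B(X,Y)+2I(X;Y)=G(\mu,B)+I(X;Y).
\]
Now apply (b) with $A=Y$.
\qed
\end{proof}

\begin{lemma}\label{lem:leaf}
A leaf step from $s$ with deadline $b$ has the following properties.
\begin{enumerate}
\item[(a)] The channel from $x$ to $\tau$ is $2\eta$-DP, and $\Pr[\tau=t\mid x]$ depends only on $x_{(s,t]}$.
\item[(b)] $\Pr[\tau=b]\ge\frac1{2(1+e)}>\frac18$.
\item[(c)] $\eta\,\E m_\tau(X)\le I(X;\tau)+3$.
\item[(d)] If the leaf is not terminal, then $\E\,G(\mu_\tau,(s,\tau])+I(X;\tau)\ge\frac1{50}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $H_t$ is nondecreasing in $t$, we have $\Pr[\tau>t\mid x]=1/(1+H_t(x))$ for $s\le t<b$.
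So $\Pr[\tau=b\mid x]=1/(1+H_{b-1}(x))$, and for $s<t<b$,
\begin{equation}\label{eq:tau}
 \Pr[\tau=t\mid x]=\frac{q_te^{\eta m_t(x)}}{(1+H_{t-1}(x))(1+H_t(x))}.
\end{equation}
These expressions involve only the stated symbols.
Changing $x_j$ with $j>s$ adds the same number in $\{-1,0,1\}$ to every $m_t$ with $t\ge j$ and leaves the other counts fixed.
If this number is $1$, the numerator and each factor of the denominator are multiplied by numbers in $[1,e^\eta]$.
The probability is then multiplied by a number in $[e^{-2\eta},e^\eta]$.
The case $-1$ is the reverse change.

(b) If $q_t>0$, minimality forces equality in~\eqref{eq:calib}.
Since $H_{t-1}\le H_t$, averaging~\eqref{eq:tau} gives $\Pr[\tau=t]\ge q_t$.
Hence $\sum_tq_t\le1$.
On the event in~\eqref{eq:guess} we therefore have $H_{b-1}(X)\le e$, and so $\Pr[\tau=b\mid X]\ge1/(1+e)$.

(c) Let $\varphi(x,t)=\eta m_{t-1}(x)-2\ln(1+H_{t-1}(x))$.
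By~\eqref{eq:calib}, $\E_\mu e^{\varphi(X,t)}\le1$ for every $t\in(s,b]$.
Applying~\eqref{eq:gibbs} to the law of $(X,\tau)$ and the product of its marginals gives $I(X;\tau)\ge\E\varphi(X,\tau)$.
The stopping rule gives $1+H_{\tau-1}(X)<1/U$, and $\E\ln(1/U)=1$.
Since $m_\tau\le m_{\tau-1}+1$, we obtain
\[
 I(X;\tau)\ge\eta\,\E m_\tau(X)-\eta-2,
\]
and $\eta\le1$.

(d) Given $\tau$, draw $Y$ from an optimal channel for $G(\mu_\tau,(s,\tau])$.
By the chain rule, the quantity to be bounded is
\[
 \Psi=\eta\,\E d_{(s,\tau]}(X,Y)+I(X;\tau,Y).
\]
Let $X'$ be a conditionally independent copy of $X$ given $(\tau,Y)$.
Let $\rho$ be the law of $(X,X',\tau)$ and let $\rho_0=\mu\otimes\mu\otimes P_\tau$.
The law of $(X,X',\tau,Y)$ has divergence exactly $2I(X;\tau,Y)$ from $\mu\otimes\mu\otimes P_{\tau,Y}$.
Dropping $Y$ gives $\KL(\rho\|\rho_0)\le2I(X;\tau,Y)$.
The triangle inequality and~\eqref{eq:gibbs} now give
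\[
 2\Psi\ge\eta\,\E_\rho d_{(s,\tau]}(X,X')+\KL(\rho\|\rho_0)
 \ge-\ln\E_{\rho_0}e^{-\eta d_{(s,\tau]}(X,X')}.
\]
Under $\rho_0$ the events $\tau=b$ and $d_{(s,b]}(X,X')\ge1/\eta$ are independent.
By (b) and the choice of $b$, their intersection has probability at least $1/(4(1+e))$.
Since $-\ln(1-a)\ge a$, we conclude that
\[
 2\Psi\ge\frac{1-1/e}{4(1+e)}>\frac1{25},
\]
as required.
\qed
\end{proof}

\section{Proofs of the Privacy and Accuracy Guarantees}\label{app:main}

Let $Z$ be the complete transcript of Alg.~\ref{alg}.

\begin{proof}[of Thm.~\ref{thm:privacy}]
By Lemmas~\ref{lem:G}(a) and~\ref{lem:leaf}(a), each message has positive probability either for all inputs or for none.
Thus the posterior is defined after every reachable history, even when $x$ lies outside the support of $P$.

Fix a transcript $z$.
It determines all posteriors, blocks and channels, and $\Pr[Z=z\mid x]$ is the product of the probabilities of its messages.
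The symbol $x_j$ occurs only in the factor of the leaf containing $j$ and in the factors of at most $J$ merges.
Changing $x_j$ changes each of these factors by a ratio of at most $e^{2\eta}$, and $2\eta(J+1)=\epsilon$.
The predictions are a function of $Z$.
\qed
\end{proof}

\begin{lemma}\label{lem:budget}
Let $Z$ be the output of an $\epsilon$-DP channel with input $X\in\Sigma^n$.
Then $I(X;Z)\le\epsilon\,\E F_w(X)$ for every distribution $w$ on $\Sigma^n$.
\end{lemma}
\begin{proof}
Let $\nu(z)=\sum_yw(y)\Pr[Z=z\mid y]$.
By group privacy, $\nu(z)\ge e^{-\epsilon F_w(x)}\Pr[Z=z\mid x]$ for all $x$.
Apply~\eqref{eq:golden}.
\qed
\end{proof}

For an $M$-state model $w$ and a block $B=(s,t]$, let $w_B$ be the law of the output on $B$ when the model is placed in a uniformly random state after step $s$.

\begin{lemma}\label{lem:split}
If the consecutive blocks $B_1,\dots,B_\ell$ partition a prefix of $(0,n]$, then for every $x$,
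\[
 \sum_{i=1}^{\ell}\epsilon F_{w_{B_i}}(x_{B_i})\le\epsilon F_w(x)+\ell\ln M .
\]
\end{lemma}
\begin{proof}
Given the earlier output, the law of the output on $B_i$ is a mixture over the $M$ possible starting states.
It is therefore at most $Mw_{B_i}$ pointwise.
So the marginal of $w$ on the prefix is at most $M^\ell\prod_iw_{B_i}$.
Discarding the distance outside the prefix gives
$e^{-\epsilon F_w(x)}\le M^\ell\prod_i\exp(-\epsilon F_{w_{B_i}}(x_{B_i}))$.
\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:upper}]
Fix any workload $P$ on $\Sigma^n$ and run Alg.~\ref{alg} on $X\sim P$.
Write $F=\E F_w(X)$.
For each step, let $\iota$ be the mutual information between $X$ and the message of that step, computed under the current posterior.
There are at most $2n$ steps.
The chain rule, Thm.~\ref{thm:privacy} and Lemma~\ref{lem:budget} give
\begin{equation}\label{eq:total}
 \E\sum_{\text{steps}}\iota=I(X;Z)\le\epsilon F .
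\end{equation}
Let $N$ be the number of leaves.
By Lemma~\ref{lem:leaf}(b), a terminal leaf reaches $n$ with conditional probability at least $1/8$.
So the expected number of terminal leaves is at most $8$.

\emph{The potential.}
Let $\Phi$ be the sum of $G(\mu,B)$ over the blocks $B$ on the stack and the retired blocks.
For a block on the stack, $\mu$ is the current posterior.
For a retired block, $\mu$ is frozen at the moment of retirement.
Initially $\Phi=0$.

Before a leaf step, the blocks on the stack have distinct levels below $J$, so there are at most $J$ of them.
By Lemma~\ref{lem:G}(b), each loses at most $\iota$ in conditional expectation.
The new block contributes at least $0$, and by Lemma~\ref{lem:leaf}(d) it contributes at least $1/50-\iota$ in conditional expectation if the leaf is not terminal.

At a merge step, replacing the two blocks by their union loses at most $2\iota$, by Lemma~\ref{lem:G}(c).
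Each of the at most $J-1$ other blocks on the stack loses at most $\iota$.

Thus every step changes $\Phi$ by at least $-\kappa\iota$ in conditional expectation, and a non-terminal leaf changes it by at least $1/50-\kappa\iota$.
Summing and using~\eqref{eq:total},
\begin{equation}\label{eq:philow}
 \E\Phi_{\mathrm{end}}\ge\frac{\E N-8}{50}-\kappa\epsilon F .
\end{equation}

\emph{The final value of the potential.}
At most $J$ blocks remain on the stack.
For each of them, use the marginal of $w$ on $B$ as $\nu$ in Lemma~\ref{lem:G}(a).
Since $\eta d_B\le\epsilon d$, this gives $G(\mu,B)\le\epsilon\,\E[F_w(X)\mid Z]$.
These blocks therefore contribute at most $J\epsilon F$ in expectation.

For a retired block, use $\nu=w_B$.
Its frozen value is at most the expectation of $\epsilon F_{w_B}(X_B)$ given the transcript at its retirement, and that transcript determines $B$.
The retired blocks partition a prefix, and there are at most $N/2^J$ of them.
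By the tower property and Lemma~\ref{lem:split}, they contribute at most $\epsilon F+2^{-J}(\ln M)\,\E N$ in expectation.
Since $2^J\ge100\ln M$,
\begin{equation}\label{eq:phiup}
 \E\Phi_{\mathrm{end}}\le\kappa\epsilon F+\frac{\E N}{100}.
\end{equation}

\emph{The mispredictions.}
Together, \eqref{eq:philow} and~\eqref{eq:phiup} give $\E N\le200\kappa\epsilon F+16$.
Summing Lemma~\ref{lem:leaf}(c) over the leaves and using~\eqref{eq:total},
\[
 \eta\,\E L(X)\le\epsilon F+3\,\E N\le(600\kappa+1)\epsilon F+48 .
\]
As $\eta=\epsilon/(2\kappa)$ and $2\kappa\le\kappa^2$, we obtain
\begin{equation}\label{eq:bayes}
 \E_{X\sim P}\big[L(X)-1201\kappa^2F_w(X)\big]\le96\kappa/\epsilon .
\end{equation}

\emph{From workloads to traces.}
A channel $\Lambda$ from $\Sigma^n$ to $\Sigma^n$ is a predictor exactly when, for each $t$, the marginal of $y_1\cdots y_t$ depends only on $x_{<t}$.
These conditions and the DP inequalities are linear in $\Lambda$.
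Hence the $\epsilon$-DP predictors form a compact convex set.
The left side of~\eqref{eq:bayes} is affine in $\Lambda$ and in $P$, and we have shown that for every $P$ some $\Lambda$ satisfies~\eqref{eq:bayes}.
By von Neumann's minimax theorem, a single $\Lambda$ satisfies it for all $P$.
Taking point masses for $P$ completes the proof.
\qed
\end{proof}

\section{Calculation for the Two-Phase Workload}\label{app:phase}

We prove Prop.~\ref{prop:phase}.
Let $u=\lambda/\epsilon$, and let $h$ be the binary entropy function, which satisfies $a\ln(1/a)\le h(a)\le a\ln(e/a)$.
Sampling the workload every $k$ steps gives a two-phase workload with flip probability
\[
 \lambda_k=\tfrac12\big(1-(1-2\lambda)^k\big)\le\min\{k\lambda,\tfrac12\}.
\]

\paragraph{Upper bound on $D_\epsilon$.}
Split time into windows of length $k=\lceil1/\epsilon\rceil\le2/\epsilon$, and describe each window by repeating its first symbol.
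The distortion is at most $k\lambda\le2u$.
For $2u\le1/e$, the entropy rate of the description is $h(\lambda_k)/k\le\epsilon h(2u)$, and $h(2u)\ge2u$.
Hence $R(h(2u))\le\epsilon h(2u)$, so $D_\epsilon\le h(2u)=O(u\ln(1/u))$.

\paragraph{Lower bound on $R$.}
Let $0<D\le1/100$ and $0<\lambda\le1/100$.
Put $k=\lceil8D/\lambda\rceil$ and $a=k\lambda/2$.
Then $4D\le a\le4D+\lambda\le1/(4e)$ and $\lambda_k\ge(1-e^{-4a})/2\ge a$.

Consider a channel on $n=jk$ symbols with $\E d(X,Y)\le nD$.
Some residue class modulo $k$ has at most $jD$ expected errors.
The $j$ symbols of $X$ in this class have entropy at least $jh(\lambda_k)$.
By Fano's inequality and the concavity of $h$, their entropy given $Y$ is at most $jh(D)$.
Moreover,
\[
 h(D)\le h(a/4)\le\tfrac a4\ln(4e/a)\le\tfrac a2\ln(1/a).
\]
So $I(X;Y)\ge j\frac a2\ln(1/a)$, and dividing by $n$ gives
\begin{equation}\label{eq:Rlow}
 R(D)\ge\frac\lambda4\ln\frac1{4D+\lambda}.
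\end{equation}

\paragraph{The optimal rate.}
Take $D=\frac u{10}\ln\frac1u$.
Since $\lambda\le u$, for all small enough $u$ we have $D,\lambda\le1/100$ and $4D+\lambda\le\sqrt u$.
Then~\eqref{eq:Rlow} gives $R(D)\ge\frac\lambda8\ln\frac1u>\epsilon D$, so $D_\epsilon\ge D$.
Thus $D_\epsilon=\Theta(u\ln(1/u))$, and Thm.~\ref{thm:main} with $M=2$ gives the same order for $r_\epsilon$.

\paragraph{Randomized response.}
Randomized response is a binary symmetric channel with capacity $\ln2-h(1/(1+e^\epsilon))$.
This function of $\epsilon$ vanishes at $0$ and has derivative $\epsilon e^\epsilon/(1+e^\epsilon)^2\le\epsilon/4$, so it is at most $\epsilon^2/8$.
By data processing, a predictor behind this channel has $I(X;Y)\le n\epsilon^2/8$.
A rate below $1/100$ would therefore imply $R(1/100)\le\epsilon^2/8$.
But for $\epsilon^2\le\lambda\le1/100$, \eqref{eq:Rlow} gives $R(1/100)\ge\frac\lambda4\ln20>\epsilon^2/8$, a contradiction.
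\qed

\end{document}
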